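\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,enumitem,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Asm}[Thm]{Assumption}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}
\def\M{\mathcal{M}}\def\N{\mathcal{N}}\def\T{\mathcal{T}}\def\A{\mathcal{A}}
\def\br{\mathbf{r}}\def\by{\mathbf{y}}\def\bY{\mathbf{Y}}\def\bF{\mathbf{F}}\def\bm{\mathbf{m}}
\def\bt{\boldsymbol{\theta}}
\def\negl{\mathsf{negl}}\def\rec{\mathsf{rec}}\def\clip{\mathrm{clip}}\def\TV{\mathrm{TV}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist{nosep,leftmargin=*}

\title{The Price of Removing an Undetectable Backdoor: A Tight $d^{1/4}$ Gap between Computational and Statistical Differential Privacy}
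\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism can pass every efficient privacy audit and still violate differential privacy (DP), as the Gaussian pancake mechanism of Sun and He demonstrates. Such a mechanism is only computationally private. We ask what it costs to replace it with an efficient mechanism that is statistically private and equally accurate. For numerical outputs, the cost was known to be small in logarithmic dimension, and it was open whether there is any real cost in higher dimension.

We show that for $d$ numerical answers the worst-case cost is $\tilde\Theta(d^{1/4})$. A black-box wrapper makes any computationally private mechanism for $d$ linear queries statistically private, at constant error, with $\tilde O(d^{1/4})$ times more data. Conversely, assuming subexponentially secure indistinguishability obfuscation and one-way functions, we construct $d$ linear queries that are answered with computational privacy from $\mathrm{polylog}(d)$ records, while every efficient statistically private mechanism needs $d^{1/4}/\mathrm{polylog}(d)$ records. For Boolean counting queries we obtain $d^{1/6}/\mathrm{polylog}(d)$. This answers, for efficient mechanisms, Vadhan's question of whether the two notions can be separated by the absolute error on a workload of counting queries.
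\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} constrains output distributions against all observers, whereas any audit of an implementation runs in bounded time. Sun and He~\cite{SH} turned this mismatch into an attack. Their Gaussian pancake mechanism (GPM) replaces Gaussian noise with noise that only looks Gaussian. No efficient audit notices the change, but the statistical guarantee is lost.

GPM itself can be repaired. The server knows the exact query answer, so trusted randomness lets it redraw or rotate the noise. In general, however, the pseudorandom noise may be consumed deep inside a program that the server can run but cannot take apart. This raises a more basic question. \emph{Given an efficient, accurate mechanism that is private against all efficient observers, can one always obtain an efficient, accurate mechanism that is private against all observers?}

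This is the question of computational DP (CDP)~\cite{MPRV} versus statistical DP. For $\ell^p$ error the answer is essentially yes when the output dimension is constant~\cite{GKY} or logarithmic in the security parameter~\cite{BCV}. The known negative answers~\cite{BCV,GIKKM} concern tasks whose outputs are cryptographic proofs or circuits. Vadhan~\cite[Section~10]{Vad} asked for a separation under a natural utility, such as the absolute error on a workload of counting queries. One difficulty is that numerical answers can be averaged, rounded and perturbed without losing their utility, and such operations tend to destroy any cryptography hidden in them.

We determine how much these operations can achieve. Averaging about $\sqrt d$ executions and adding Gaussian noise removes every backdoor, and by composition this costs a factor of about $d^{1/4}$ in privacy. Our main result is that \textbf{no efficient mechanism can do better in general, even with the code of the compromised program and unlimited trusted randomness}.

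The lower bound uses a walk down a tree, in which each step is a Gaussian mechanism run on pseudorandom noise. Every node carries a random vector, and only the sum along the walk is released. We show that any efficiently computed accurate answer defines an approximate flow in this tree. A concentrated flow reaches a leaf, and the pseudorandom noise ties that leaf to one record. A spread-out flow reveals too many steps of too many walks, and a fingerprinting argument identifies a record.

We make the following contributions:
\begin{itemize}
\item We construct the \emph{Gaussian tree mechanism}, which answers certain workloads of $d$ queries with CDP from $\mathrm{polylog}(d)$ records. \textbf{(Section~\ref{sec:setup})}
\item We give a tracing attack against every efficient accurate mechanism for these workloads. It applies up to $d^{1/4}/\mathrm{polylog}(d)$ records for linear queries and $d^{1/6}/\mathrm{polylog}(d)$ records for counting queries. \textbf{(Section~\ref{sec:attack})}
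\item We give an unconditional black-box mitigation that loses only $\tilde O(d^{1/4})$, so the exponent $1/4$ is tight. \textbf{(Section~\ref{sec:mit})}
\end{itemize}

\section{Preliminaries}

\subsection{Assumptions and Notations}

The output dimension $d$ is also the security parameter, and all statements are for sufficiently large $d$. \emph{Efficient} and \emph{negligible} refer to $d$, and database sizes are at most polynomial in $d$. Adversaries are non-uniform circuits. Databases $D\simeq D'$ are neighbouring if they differ by replacing one record. Logarithms are natural, $\TV$ is total variation distance, and $\clip$ projects each coordinate onto $[-1,1]$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$.

\begin{Asm}\label{asm}
Subexponentially secure one-way functions and subexponentially secure indistinguishability obfuscation (iO) for circuits exist.
\end{Asm}

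Such iO follows from subexponential versions of well-studied assumptions~\cite{JLS}. Assumption~\ref{asm} gives a constant $\gamma\in(0,1]$ and the following primitives. At security parameter $\lambda$, each is secure with advantage $\mathrm{poly}(\lambda)2^{-\lambda^\gamma}$ against polynomial-size circuits.
\begin{itemize}
\item \emph{iO}: obfuscation preserves functionality, and obfuscations of equal-size circuits computing the same function are indistinguishable.
\item A \emph{puncturable pseudorandom function} (PRF)~\cite{GGM,SW}: for any fixed polynomial-size set of inputs, a punctured key evaluates the function outside the set, while the values on the set remain pseudorandom.
\item A \emph{commitment scheme}~\cite{Naor} with a public random string: it is hiding, and it is perfectly binding for all but a negligible fraction of strings.
\item A \emph{pseudorandom generator} (PRG)~\cite{HILL} with a $\lambda$-bit seed and polynomial stretch, which is secure even against circuits of size $2^{\lambda^\gamma}$.
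\end{itemize}

\subsection{Privacy Notions}

\begin{Def}[DP and CDP~\cite{DMNS,MPRV}]
A mechanism $\M$ is $(\epsilon,\delta)$-DP if, for all $D\simeq D'$ and all tests $T$,
\[
\Pr[T(\M(D))=1]\le e^\epsilon\Pr[T(\M(D'))=1]+\delta .
\]
It is $\epsilon$-CDP if, for every polynomial size bound, there is a negligible $\delta$ such that this holds for all $D\simeq D'$ and all circuits $T$ of that size.
\end{Def}

Besides post-processing and basic composition, we use two standard facts. First, if $e^{-\epsilon}P\le Q\le e^\epsilon P$, then $P^{\otimes K}$ and $Q^{\otimes K}$ satisfy the DP inequality with parameters $(\epsilon\sqrt{2K\log(1/\delta)}+K\epsilon(e^\epsilon-1),\delta)$~\cite{DRV}. Second, running a $(1,\delta)$-DP mechanism on $n_0$ out of $n$ records, sampled without replacement, is $(2n_0/n,\delta)$-DP~\cite{BBG}.

\subsection{Gaussian Noise}

Adding $\N(0,s^2I)$ to a query of $\ell^2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP for~\cite{BS}
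\begin{equation}\label{eq:gm}
\epsilon=\frac{\Delta^2}{2s^2}+\frac{\Delta}{s}\sqrt{2\log(1/\delta)} .
\end{equation}
The discrete Gaussian $\N_\Z(m,s^2)$ gives $z\in\Z$ mass proportional to $e^{-(z-m)^2/2s^2}$. The following standard bound allows arbitrary centres.

\begin{Lem}\label{lem:dg}
Let $s^2\ge d$ and $\bm\in\R^d$, and let $\mathbf X$ have independent coordinates $X_j\sim\N_\Z(m_j,s^2)$. For every unit vector $\mathbf u$ and $t>0$, $\Pr[|\ip{\mathbf u}{\mathbf X-\bm}|>ts]\le4e^{-t^2/2}$.
\end{Lem}

\begin{proof}
Let $\vartheta(a)=\sum_{z\in\Z}e^{-(z-a)^2/2s^2}$. Completing the square gives
$\E e^{\xi(X_j-m_j)}=e^{\xi^2s^2/2}\vartheta(m_j+\xi s^2)/\vartheta(m_j)$.
By Poisson summation, $\vartheta(a)=\sqrt{2\pi}s\sum_{k\in\Z}e^{-2\pi^2s^2k^2}\cos(2\pi ka)$, so the ratio is at most $2^{1/d}$. Hence $\E e^{\xi\ip{\mathbf u}{\mathbf X-\bm}}\le2e^{\xi^2s^2/2}$, and Markov's inequality gives the claim.
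\end{proof}

\section{Problem Setup}\label{sec:setup}

\subsection{Threat Model and Main Results}

A \emph{workload} of $d$ linear queries is a polynomial-size circuit $q$ that maps a record to $[-1,1]^d$. It consists of \emph{counting queries} if its values lie in $\{0,1\}^d$. We write $q(D)$ for the average of $q$ over the records of $D$. A mechanism for a family of workloads receives the public description of $q$ and the database $D$, and outputs $d$ numbers. It is \emph{$\alpha$-accurate} if $\E\norm{\M(q,D)-q(D)}_\infty\le\alpha$. Privacy and accuracy are required for every workload in the family and all databases of the given size.

The server may run any efficient mechanism. It has trusted randomness and can read every bit of its input. The attacker knows all coins used to create the workload, which we call the \emph{key}. The attacker is efficient in the case of CDP and unbounded in the case of DP.

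\begin{Thm}[Separation]\label{thm:sep}
Under Assumption~\ref{asm}, there are a constant $C$ and a family of workloads of $d$ linear queries with the following properties.
\begin{enumerate}
\item For every $n\ge\log^Cd$, some efficient mechanism on $n$ records is $(1/\log d)$-CDP and $(1/\log d)$-accurate.
\item For $\log^Cd\le n\le d^{1/4}/\log^Cd$, no polynomial-size mechanism on $n$ records is both $(\log d,\frac1{4n})$-DP and $\frac16$-accurate.
\end{enumerate}
The same holds for a family of workloads of $d$ counting queries, with $d^{1/6}$ in place of $d^{1/4}$.
\end{Thm}

\begin{Thm}[Conversion]\label{thm:conv}
Let $d^{-1/2}\le\alpha\le1$. Suppose a family of workloads of $d$ linear queries has an efficient, $1$-CDP, $\alpha$-accurate mechanism on $n_0$ records. Then it has an efficient, $(1,\negl)$-DP, $2\alpha$-accurate mechanism on $O(n_0\,d^{1/4}\alpha^{-1/2}\log^{3/2}d)$ records.
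\end{Thm}

\subsection{The Gaussian Tree}

The construction has an integer parameter $1\le R\le d$. The other parameters are
\[
\kappa=\lceil(\log d)^{2/\gamma}\rceil,\qquad L=3\kappa,\qquad b=L^6,\qquad \sigma=d,\qquad \lambda=\lceil d^{4/\gamma}\rceil .
\]
The PRG has seed length $\kappa$, so it fools all circuits of size $\mathrm{poly}(d)$ with negligible advantage. All other primitives use security parameter $\lambda$.

The nodes of the tree are the strings over $\Z_b$ of length at most $L$. The root is the empty string $\varnothing$, and the leaves have length $L$. There are at most $2b^L=e^{O(L\log L)}$ nodes.

\begin{Def}[Ideal labels]
The following labels are drawn independently.
\begin{itemize}
\item An internal node $v$ has a label $x_v\in\Z_b^d$, where $x_{v,i}=\lfloor p_v+g_{v,i}\rfloor\bmod b$. Here $p_v$ is uniform on the circle $\R/b\Z$, and $g_{v,1},\dots,g_{v,d}$ are independent $\N(0,1)$ variables.
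\item Every node $v$ has a label $\br_v\sim\N_\Z(0,\sigma_v^2)^{\otimes d}$, where $\sigma_\varnothing=R\sigma$ and $\sigma_v=\sigma$ otherwise.
\end{itemize}
\end{Def}

The \emph{real labels} are generated from the PRF, using a separate input for each $x_v$ and each $\br_v$. The sampler is within $\TV$ distance $2^{-3d}$ of the ideal law on uniform coins, and it outputs $O(\log d)$ bits per coordinate. For the analysis, we attach to each real $x_v$ a pair $(p_v,g_v)$, drawn independently from its ideal conditional law given $x_v$. These pairs count as part of the key. Let $\bF(v)$ be the sum of $\br_u$ over all prefixes $u$ of $v$, including $\varnothing$ and $v$, and let $\bt=\br_\varnothing/(R\sigma)$.

Fix a sampler that uses $\mathrm{poly}(\kappa)$ coins and outputs $L$ integers in $[-L^5,L^5]$, with law negligibly close to that of $L$ independent rounded $\N(0,L^8)$ variables. For a seed $s\in\{0,1\}^\kappa$, let $z(s)$ be its output when the coins are the PRG expansion of $s$.

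\begin{Def}[Programs and records]
For $i\in[d]$, the \emph{walk} of $(i,s)$ starts at the root. At step $\ell=1,\dots,L$, it moves from the current node $v$ to the child with last symbol $x_{v,i}+z_\ell(s)\bmod b$. Let $S_i$ be the set of leaves reached as $s$ varies. The program $P_i$ is an obfuscation of the circuit
\[
s\longmapsto \bF(\text{the leaf reached by }(i,s))/(R\sigma),
\]
padded to the polynomial size needed in Appendix~\ref{app:local}. The public string $W$ consists of commitments to $P_1,\dots,P_d$ and the random string of the commitment scheme. The record $\rec_i$ consists of $i$, $P_i$ and the opening. A record is \emph{valid with index $i$} if it opens the $i$-th commitment.
\end{Def}

Both workloads are described by $W$ and vanish on invalid records. On a valid record with index $i$ and program $P$, they are defined as follows.
\begin{itemize}
\item \textbf{Linear queries.} Take $R=L^3$. The value is $\clip(P(0^\kappa))$.
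\item \textbf{Counting queries.} Take $N=\lfloor d^{1/6}/L^{12}\rfloor$, $R=3NL^2$, and thresholds $t_i=(2i-1)/N-1$ for $i\in[N]$. Query $j$ equals $1$ exactly when $i\le N$ and $P(0^\kappa)_j\ge t_i$.
\end{itemize}
The families in Theorem~\ref{thm:sep} consist of the workloads that arise from regular keys, in the following sense.

\begin{Lem}\label{lem:reg}
With probability $1-\negl$, the key is \emph{regular}, meaning that:
\begin{enumerate}[label=(R\arabic*)]
\item the commitments are binding;
\item $|g_{v,i}|\le L$ for all $v$ and $i$;
\item $\norm{P_i(s)-\bt}_\infty\le L^2/R$ for all $i$ and $s$;
\item the sets $S_1,\dots,S_d$ are pairwise disjoint;
\item $\ip{\bY}{\bt}\ge d/4$ for every $\bY\in\{\pm1\}^d$ that has $Y_j=\mathrm{sign}(\theta_j)$ whenever $|\theta_j|>3/4$.
\end{enumerate}
\end{Lem}

The proof consists of union bounds and appears in Appendix~\ref{app:reg}.

\subsection{Undetectability and Accuracy}

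For $A\subseteq[d]$, let $c(A)$ be the number of valid records in $D$ with index in $A$. Following~\cite{DNPR}, add rounded $\N(0,L^4)$ noise, clipped to $[-L^3,L^3]$, to the count of each dyadic interval. Every interval is a disjoint union of at most $L$ dyadic ones. We thus obtain estimates $\tilde c(A)$ for all intervals $A$, always with error at most $\tau:=L^4$.

\begin{algorithm}[ht]
\caption{Gaussian Tree Mechanism (GTM)}\label{alg:gtm}
\begin{algorithmic}[1]
\State Compute the estimates $\tilde c$. If $\tilde c([d])\le\tau$, \Return $\mathbf 0$.
\State Run the program of the first valid record on a uniform seed, obtaining $\by$.
\State For linear queries, \Return $\tilde c([d])\,\clip(\by)/n$.
\State For counting queries, let $t_{i_j}$ be a threshold nearest to $y_j$. Let $e_j=\tilde c(\{i_j\})\,q_j(\rec_{i_j})$ if $\tilde c(\{i_j\})>\tau$, and $e_j=0$ otherwise. \Return the answers $(\tilde c([i_j-1])+e_j)/n$ for $j\in[d]$.
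\end{algorithmic}
\end{algorithm}

GTM is efficient, because $\tilde c(A)>\tau$ guarantees that $D$ contains a valid record with index in $A$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(1)]
Fix a regular key and let $n\ge L^6$.

\emph{Accuracy.} If GTM stops in Line 1, there are at most $2\tau$ valid records, so the error is at most $2\tau/n$. Otherwise, (R1) and (R3) give $\norm{P_i(0^\kappa)-\by}_\infty\le2L^2/R$ for all $i$. For linear queries, the error is therefore at most $2/L+\tau/n$. For counting queries, $2L^2/R<1/N$ and the thresholds are $2/N$ apart. Hence query $j$ equals $1$ on indices below $i_j$ and $0$ on indices above $i_j$, and the error is at most $3\tau/n$. All these bounds are below $1/\log d$.

\emph{Privacy.} Let $\M^*$ be GTM with the key hardwired and the walk's noise sampled from uniform coins. For definiteness, it uses index $1$ if there is no valid record. The dyadic counts have sensitivity at most $\sqrt L$. By \eqref{eq:gm} with $\delta=e^{-L/2}$, they are $(2/L,\negl)$-DP, since clipping changes their law negligibly.

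By (R2), any two values $x_{v,i},x_{v,i'}$ are within $3L$ on the circle. Each step of the walk is thus, up to negligible error, a post-processed Gaussian mechanism with sensitivity $3L$ and standard deviation $L^4$. It is $(4L^{-5/2},\negl)$-DP by \eqref{eq:gm}. The output is a fixed function of the counts and the leaf, so $\M^*$ is $(3/L,\negl)$-DP by composition.

Finally, $\M^*$ is a polynomial-size circuit, and GTM is obtained from it by replacing some coins with PRG output. Their outputs are therefore computationally indistinguishable on every database, and GTM is $(1/\log d)$-CDP.
\end{proof}

Like GPM, GTM is a covert implementation of a private mechanism that changes only the noise. We now show that the server cannot undo this change.

\section{Tracing Attacks}\label{sec:attack}

Fix a set $U\subseteq[d]$ of $n\ge2$ indices, and assume
\begin{equation}\label{eq:regime}
n^2R\le\sqrt d/L^{31}.
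\end{equation}
For $J\subseteq U$, let $D_J$ be the database $(\rec_i)_{i\in U}$ with the records outside $J$ replaced by a fixed malformed record. Let $\A$ be any randomized polynomial-size circuit with output in $\{\pm1\}^d$. In \emph{experiment $J$}, we sample a key and set $\bY=\A(W,D_J)$. A node is \emph{reachable} if it lies on the walk of some $(i,s)$ with $i\in J$.

\subsection{What the Records Reveal}

A \emph{subtree} is a nonempty prefix-closed set $I$ of internal nodes. Its boundary $\partial I$ consists of the nodes outside $I$ whose parent lies in $I$. Define the \emph{labels} and the \emph{exposed values} of $I$ by
\[
\Lambda_I=\big((p_v,g_v,x_v)_{v\in I},\ (\br_v)_{v\in I\cup\partial I}\big),\qquad
E_I=\big((x_{v,i})_{v\in I,\,i\in J},\ (\bF(w))_{w\in\partial I\text{ reachable}}\big).
\]
The first component of $E_I$ determines which nodes of $I\cup\partial I$ are reachable. In particular, $E_I$ is a function of $\Lambda_I$.

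\begin{Lem}\label{lem:local}
For every $J$ and every fixed subtree $I$ with $|I|\le d$, there is a randomized map $\mathsf{Sim}$ with the following property. The law of $(\Lambda_I,\bY)$ in experiment $J$ is within $\TV$ distance $2^{-2d}$ of its law in the \emph{ideal experiment}, where $\Lambda_I$ is ideal and $\bY=\mathsf{Sim}(E_I)$.
\end{Lem}

\begin{proof}[Proof sketch of Lemma~\ref{lem:local}]
Puncture the PRF at the labels of $I$ and hardwire $E_I$ into the programs, which preserves their functionality. The security parameter is much larger than the length of the discrete labels and $\bY$, so indistinguishability implies statistical closeness. The full proof is in Appendix~\ref{app:local}.
\end{proof}

\subsection{Every Output Defines a Flow}

Define
\[
\varphi(v)=\frac{\sigma\ip{\bY}{\br_v}}{\sigma_v^2\,d},\qquad
\mathrm{def}(v)=\varphi(v)-\sum_{w\text{ reachable child of }v}\varphi(w),\qquad
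\eta=L\sqrt{2b/d}.
\]
Adding a vector to $\br_v$ and subtracting it from the labels of the reachable children changes no program in the database. As a result, $\varphi$ is approximately conserved, whatever $\A$ does.

\begin{Lem}\label{lem:flow}
In experiment $J$, with probability $1-\negl$, every node $v$ other than a reachable leaf satisfies $|\mathrm{def}(v)|\le\eta$. In particular, every node with $|\varphi(v)|>\eta$ is then reachable.
\end{Lem}

\begin{proof}
Fix $v$, and let $I$ be the set of its internal prefixes. Whether the claim fails at $v$ is determined by $(\Lambda_I,\bY)$, so consider the ideal experiment. Condition on the $x$-labels. This determines whether $v$ is a reachable leaf, and we assume that it is not. It also determines the set $A$ of reachable children of $v$.

Condition further on $\br_u$ for $u\notin A\cup\{v\}$, and on $\mathbf z_w=\br_v+\br_w$ for $w\in A$. These values determine $E_I$, so $\bY$ is conditionally independent of $\br_v$. The conditional mass of $\br_v$ is proportional to
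\[
\exp\Big(-\frac{\norm{\br_v}^2}{2\sigma_v^2}-\sum_{w\in A}\frac{\norm{\mathbf z_w-\br_v}^2}{2\sigma^2}\Big).
\]
This is a product of discrete Gaussians, with scale $s$ and centre $\bm$ given by
\[
s^{-2}=\sigma_v^{-2}+|A|\sigma^{-2},\qquad \bm=s^2\sigma^{-2}\sum_{w\in A}\mathbf z_w .
\]
Note that $s^2\ge\sigma^2/(2b)\ge d$. Substituting $\br_w=\mathbf z_w-\br_v$ gives
\[
\mathrm{def}(v)=\frac{\sigma}{s^2d}\ip{\bY}{\br_v-\bm}.
\]
By Lemma~\ref{lem:dg}, $|\mathrm{def}(v)|\le L\sigma/(s\sqrt d)\le\eta$ except with probability $4e^{-L^2/2}$. Over all nodes, the failure probability in experiment $J$ is at most $2b^L(4e^{-L^2/2}+2^{-2d})$, which is negligible. Finally, an unreachable node has no reachable children, so it satisfies $\varphi(v)=\mathrm{def}(v)$.
\end{proof}

\subsection{The Attack}

Call a node $v$ \emph{heavy} if $|\varphi(v)|>\eta$. Let $\T$ be the set of nodes all of whose nonempty prefixes are heavy; it contains the root. Order the nodes by length and then lexicographically. Set
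\[
H=n^2b^2L^2,\qquad m=bH+1 .
\]
By \eqref{eq:regime}, $m\le\sqrt d$. The attacker in Algorithm~\ref{alg:trace} uses only $\bY$, $U$ and the key. It does not know $J$.

\begin{algorithm}[ht]
\caption{Tracing Attacker}\label{alg:trace}
\begin{algorithmic}[1]
\State If $\T$ contains a leaf, take the first such leaf $w$, accuse every $i\in U$ with $w\in S_i$, and stop.
\State If $|\T|<m$, stop. Otherwise \emph{select} the subtree $I$ consisting of the first $m$ nodes of $\T$.
\State Let $V$ be the first $H$ nodes of $I$ that have a child in $I$. For $v\in V$, let $a_v$ be the last symbol of its first such child.
\State Accuse every $i\in U$ for which $Z_i:=\sum_{v\in V}g_{v,i}\sin\big(2\pi(a_v-p_v)/b\big)$ is at least $H/(nb)$.
\end{algorithmic}
\end{algorithm}

Line 3 is well defined because the $bH$ non-root nodes of $I$ have at least $H$ parents.

\begin{Thm}\label{thm:trace}
Under \eqref{eq:regime}, the following hold for every $\A$.
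\begin{enumerate}[label=(\alph*)]
\item For each $i\in U$, in experiment $U\setminus\{i\}$, index $i$ is accused with negligible probability.
\item In experiment $U$, the probability that $\ip{\bY}{\bt}\ge d/4$ and nobody is accused is negligible.
\end{enumerate}
\end{Thm}

\begin{proof}
We first deal with the fact that the selected subtree depends on $\bY$. Let $\mathsf{Sel}_I$ be the event that a given subtree $I$ of size $m$ consists of the first $m$ nodes of $\T$. These events are disjoint. Each is determined by $\bY$ and $(\br_v)_{v\in I\cup\partial I}$, while $V$ and $(a_v)$ are determined by $I$ alone. There are at most $(2b^L)^m\le2^d$ choices of $I$.

Suppose that $B_I\subseteq\mathsf{Sel}_I$ is determined by $(\Lambda_I,\bY)$, and that $\Pr[B_I]\le\beta\Pr[\mathsf{Sel}_I]$ in the ideal experiment for $I$, where $\beta\le1$. Applying Lemma~\ref{lem:local} to both events shows that, in the real experiment,
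\begin{equation}\label{eq:transfer}
\Pr\Big[\bigcup_IB_I\Big]\le\sum_I\big(\beta\Pr[\mathsf{Sel}_I]+2\cdot2^{-2d}\big)\le\beta+2^{1-d}.
\end{equation}
Let $\mathsf{Good}$ be the event that the key is regular and the conclusion of Lemma~\ref{lem:flow} holds. It has probability $1-\negl$.

\emph{(a)} On $\mathsf{Good}$, a heavy leaf is reachable, so it lies in $S_{i'}$ for some $i'\ne i$. By (R4), Line 1 does not accuse $i$.

For Line 4, consider the ideal experiment for $I$. Since $i\notin J$, the variables $(g_{v,i})_{v\in I}$ are independent of $E_I$, the $p_v$, the $\br_v$ and $\bY$, taken jointly. Given all of these, $Z_i$ is a centred Gaussian of variance at most $H$. It reaches $H/(nb)$ with probability at most $e^{-H/(2n^2b^2)}=e^{-L^2/2}$. Now apply \eqref{eq:transfer}.

\emph{(b)} Assume $\mathsf{Good}$ and $\ip{\bY}{\bt}\ge d/4$. Then $\varphi(\varnothing)=\ip{\bY}{\bt}/(Rd)\ge1/(4R)$, and all nodes of $\T$ are reachable. If $\T$ contains a leaf, Line 1 accuses someone.

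Suppose that $\T$ contains no leaf. Summing $\mathrm{def}(v)$ over $\T$ cancels every non-root node of $\T$, so
\[
\varphi(\varnothing)=\sum_{v\in\T}\mathrm{def}(v)+\sum_{w\in\partial\T\text{ reachable}}\varphi(w)\le|\T|(b+1)\eta ,
\]
where we used that no node of $\partial\T$ is heavy. On the other hand, \eqref{eq:regime} gives
\[
m(b+1)\eta\le4\sqrt2\,n^2L^{30}/\sqrt d<1/(4R).
\]
Hence $|\T|\ge m$, and some subtree $I$ is selected.

For $v\in I$, define
\[
\zeta_v=\frac1n\sum_{i\in U}g_{v,i},\qquad h_{v,i}=g_{v,i}-\zeta_v\quad(i\in U),\qquad \mu_v=p_v+\zeta_v\bmod b .
\]
Then $x_{v,i}=\lfloor\mu_v+h_{v,i}\rfloor\bmod b$ for $i\in U$. For $v\in V$, the child with last symbol $a_v$ is reachable, so $a_v$ is within $L^5$ of some such $x_{v,i}$. By (R2), it is within $L^5+2L+1$ of $\mu_v$. Therefore
\begin{equation}\label{eq:near}
\text{$a_v$ is within $b/8$ of $\mu_v$ on the circle, for every $v\in V$.}
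\end{equation}
It remains to bound the union of the events $B_I$ that $\mathsf{Sel}_I$ and \eqref{eq:near} hold but $\sum_{i\in U}Z_i<H/b$. Outside these events, some $Z_i$ is at least $H/(nb)$.

Consider the ideal experiment for $I$. The Gaussian mean $\zeta_v\sim\N(0,1/n)$ is independent of the residuals $h_v$, and $\mu_v$ is uniform given both. The exposed values depend only on the $\mu_v$, $h_v$ and $\br_v$. Condition on these variables and on $\bY$. This determines $\mathsf{Sel}_I$ and \eqref{eq:near}, and the $\zeta_v$ remain independent $\N(0,1/n)$ variables. We have
\[
\sum_{i\in U}Z_i=\sum_{v\in V}X_v,\qquad X_v=n\zeta_v\sin\big(2\pi(a_v-\mu_v+\zeta_v)/b\big).
\]
Under \eqref{eq:near}, Gaussian integration by parts gives
\[
\E X_v=\frac{2\pi}{b}\,e^{-2\pi^2/(nb^2)}\cos\big(2\pi(a_v-\mu_v)/b\big)\ge\frac4b .
\]
The $X_v$ are independent, and they have subgaussian norm $O(\sqrt n)$ because $|X_v|\le n|\zeta_v|$. By Hoeffding's inequality for subgaussian variables, their sum is below $H/b$ with probability at most $2e^{-\Omega(H/(nb^2))}=2e^{-\Omega(nL^2)}$. Inequality \eqref{eq:transfer} completes the proof.
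\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(2)]
Choose $C$ so that $\log^Cd\ge2L^{17}$. Then \eqref{eq:regime} holds in both ranges of $n$, and $n\le N$ in the counting case. Suppose that $\M$ is private and accurate as stated, and denote its output by $\by$.

For linear queries, take $U=[n]$ and $\bY=\mathrm{sign}(\by)$, breaking ties arbitrarily. By (R3), $q(D_U)$ is within $1/L$ of $\clip(\bt)$ in every coordinate.

For counting queries, take $U=\{\lceil kN/n\rceil:k\in[n]\}$ and $\bY=\mathrm{sign}(2\by-\mathbf 1)$. The threshold of the $k$-th record is within $1/n$ of $2k/n-1$. By (R3), $2q(D_U)-\mathbf 1$ is within $O(1/n)$ of $\clip(\bt)$ in every coordinate.

Fix a regular key. By Markov's inequality, $\norm{\by-q(D_U)}_\infty\le1/3$ with probability at least $1/2$. In both cases, $\bY$ is then the sign of a vector within $2/3+o(1)<3/4$ of $\clip(\bt)$, so (R5) gives $\ip{\bY}{\bt}\ge d/4$. By Theorem~\ref{thm:trace}(b), someone is accused in experiment $U$ with probability at least $1/2-\negl$.

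For a fixed regular key, the attacker is a post-processing of $\by$, and $D_U\simeq D_{U\setminus\{i\}}$. Apply the DP inequality for each $i$, average over keys, and use Theorem~\ref{thm:trace}(a). This gives
\[
\tfrac12-\negl\le n\big(e^{\log d}\cdot\negl+\tfrac1{4n}\big)=\tfrac14+\negl,
\]
a contradiction.
\end{proof}

\section{Mitigation}\label{sec:mit}

We now give a wrapper that matches the lower bound. It needs only independent executions of the suspect mechanism and trusted Gaussian noise. Mechanism outputs, and the centres and radii below, have polynomial bit length. The wrapper's output can be rounded to polynomially many bits and sampled with negligible statistical error, which we leave implicit.

\begin{algorithm}[ht]
\caption{Average-and-Smooth Wrapper (ASW)}\label{alg:asw}
\begin{algorithmic}[1]
\Require Mechanism $\M$; database $D$; number of executions $K\le\mathrm{poly}(d)$; radius $\rho$.
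\State Sample $\by_1,\dots,\by_K$ independently from $\M(D)$, and sample $\mathbf g\sim\N_\rho:=\N(\mathbf 0,\rho^2I_d)$.
\State \Return $(\by_1+\dots+\by_K+\mathbf g)/K$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:asw}
Let $\M$ be $\epsilon$-CDP, where $\epsilon\sqrt K\log d\le1$. Suppose that, for every $D$, the output $\M(D)$ lies in some Euclidean ball of radius $\rho$ except with negligible probability. The ball may depend on $D$. Then ASW is $(2\epsilon\sqrt K\log d,\negl)$-DP.
\end{Thm}

The noise $\mathbf g$ is in general too small to provide this privacy by itself. Its role is to make the pseudorandomness inside $\M$ as good as true randomness. For a ball of radius $\rho$ and centre $\mathbf o$, define
\[
k(\by,\by')=\exp\big(\ip{\by-\mathbf o}{\by'-\mathbf o}/\rho^2\big),\qquad
\norm{P-Q}_k^2=\iint k\;d(P-Q)\,d(P-Q).
\]
On the ball, $k$ takes values in $[1/e,e]$.

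\begin{Lem}\label{lem:smooth}
For distributions $P,Q$ on the ball, $\TV(P^{*K}*\N_\rho,\,Q^{*K}*\N_\rho)\le\frac K2\norm{P-Q}_k$, where $*$ denotes convolution.
\end{Lem}

\begin{proof}
We may take $\mathbf o=\mathbf 0$. The density of $P*\N_\rho$ with respect to $\N_\rho$ is $\E_{\by\sim P}\,\ell_\by$, where $\ell_\by(\mathbf z)=\exp(\ip{\mathbf z}{\by}/\rho^2-\norm{\by}^2/2\rho^2)$. A Gaussian integral gives $\E_{\N_\rho}[\ell_\by\ell_{\by'}]=k(\by,\by')$. Hence $\norm{P-Q}_k$ is the $L^2(\N_\rho)$ distance between the two densities, and Cauchy--Schwarz proves the case $K=1$. For general $K$, replace the summands one at a time. The same Gaussian serves in every step.
\end{proof}

\begin{Lem}\label{lem:dense}
Let $\epsilon\le1$, and let $P,P'$ be distributions on points of the ball with polynomial bit length. Suppose that they satisfy the $\epsilon$-CDP inequality in both directions. Then some distribution $Q$ satisfies $e^{-\epsilon}P'\le Q\le e^\epsilon P'$ and $\norm{P-Q}_k\le\negl$.
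\end{Lem}

\begin{proof}[Proof sketch of Lemma~\ref{lem:dense}]
Take the admissible $Q$ closest to $P$. The function separating $P$ from all admissible distributions is an average of bounded kernel functions, so a small circuit approximates it. CDP then forces the distance to be negligible. The full proof is in Appendix~\ref{app:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asw}]
Fix $D\simeq D'$ and the ball for $D$. Membership in the ball is an efficient test, so $\M(D')$ also lies in it except with negligible probability. Let $P$ and $P'$ be the two output laws conditioned on the ball; this changes each law negligibly. Take $Q$ from Lemma~\ref{lem:dense}.

By Lemma~\ref{lem:smooth}, running ASW on samples from $Q$ instead of $P$ changes its output law negligibly. By advanced composition with $\delta=e^{-\log^2d}$, the laws $Q^{\otimes K}$ and $(P')^{\otimes K}$ satisfy the DP inequality with parameter
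\[
\sqrt2\,\epsilon\sqrt K\log d+2K\epsilon^2\le2\epsilon\sqrt K\log d .
\]
The claim follows by post-processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Set $K=\lceil8\sqrt d\log(2d)/\alpha\rceil$, $\rho=\sqrt d$ and $n=\lceil4n_0\sqrt K\log d\rceil$. Let $\M'$ run the given mechanism on a random subsample of $n_0$ records and clip the output to $[-1,1]^d$. Composing the given mechanism with any efficient test yields a one-bit $(1,\negl)$-DP mechanism. Amplification by subsampling therefore shows that $\M'$ is $(2n_0/n)$-CDP. By Theorem~\ref{thm:asw}, ASW applied to $\M'$ is $(1,\negl)$-DP.

Subsampling is unbiased, so $\norm{\E\M'(q,D)-q(D)}_\infty\le\alpha$. The average of $K$ executions deviates from its mean by at most $\sqrt{2\log(2d)/K}\le\alpha/2$ in expected $\ell^\infty$ norm. The noise contributes at most $\sqrt{2d\log(2d)}/K\le\alpha/2$.
\end{proof}

Theorem~\ref{thm:asw} is not limited to linear queries. Suppose that $\M$ estimates an arbitrary $f(D)\in\R^d$ within $\ell^p$ error $\alpha$, where $2\le p\le\infty$, except with negligible probability. Take $\rho=\alpha d^{1/2-1/p}$ and $K=\lceil\sqrt d\log d\rceil$. Each coordinate of $\mathbf g/K$ is at most $\alpha d^{-1/p}$ in magnitude except with negligible probability, so ASW has error at most $2\alpha$. Its privacy parameter is $O(\epsilon d^{1/4}\log^{3/2}d)$, provided $\epsilon\sqrt K\log d\le1$.

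ASW also removes backdoors that are covert only because their key is secret, as in the model of Sun and He.

\begin{Prop}\label{prop:keyed}
Let $\M_{\mathbf w}$ be an implementation of $\M$ whose executions are independent given a random key $\mathbf w$, and let both have outputs in a fixed ball of radius $\rho$. Suppose that, on $D$, two executions of $\M_{\mathbf w}$ with the same hidden key are computationally indistinguishable from two executions of $\M$. Then the $\TV$ distance between ASW applied to $\M_{\mathbf w}$ and ASW applied to $\M$, on $D$, is negligible in expectation over $\mathbf w$.
\end{Prop}

\begin{proof}
Let $P_{\mathbf w}$ and $P$ be the two output laws. Draw $\by,\by'$ from $P_{\mathbf w}$ with the same key, and draw $\mathbf u,\mathbf u'$ from $P$. Then
\[
\E_{\mathbf w}\norm{P_{\mathbf w}-P}_k^2=\E k(\by,\by')-2\E k(\by,\mathbf u)+\E k(\mathbf u,\mathbf u').
\]
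Up to negligible error, $k/e$ is the acceptance probability of an efficient test, so the three expectations differ negligibly. Apply Lemma~\ref{lem:smooth} and Jensen's inequality.
\end{proof}

\section{Related Work}

Sun and He~\cite{SH} introduced GPM and called for more robust countermeasures. Their attack builds on undetectable backdoors in machine learning~\cite{GKVZ}, for which Goldwasser et al.~\cite{GSVV} studied removal without detection. Our attacker differs from that of Sun and He in being inefficient. This is unavoidable, since GTM remains computationally private against the holder of the key.

Mironov et al.~\cite{MPRV} developed the definitions of CDP and connected them to the dense model theorem. Lemma~\ref{lem:dense} is a version of their argument for a kernel norm, and the identity in Lemma~\ref{lem:smooth} is the standard second-moment formula for Gaussian mixtures~\cite{IS}. Groce et al.~\cite{GKY} and Bun et al.~\cite{BCV} converted CDP to DP in low dimension. Theorem~\ref{thm:sep} shows that their conversions cannot extend to polynomial dimension. Bun et al.\ also gave the first separation between efficient mechanisms, using a task whose output is a cryptographic proof. Ghazi et al.~\cite{GIKKM} ruled out even inefficient DP mechanisms, using differing-inputs obfuscation, keyless hash functions and a task whose output is a circuit. Our lower bound has the same scope as that of Bun et al., but the output is an explicit list of numbers judged by absolute error.

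The scores in Algorithm~\ref{alg:trace} follow the fingerprinting method~\cite{BUV,DSSUV}, and Lemma~\ref{lem:local} uses the punctured programs of Sahai and Waters~\cite{SW}. Cryptographic workloads have long been used to prove hardness of private query release through traitor tracing~\cite{DNRRV,Ull}. Those tracers are efficient, so they rule out CDP as well. The flow argument is what yields a workload that is hard for statistical privacy and easy for computational privacy.

\section{Conclusion}

For $d$ linear queries and constant error, the largest advantage of efficient computational privacy over efficient statistical privacy is a factor of $\tilde\Theta(d^{1/4})$ in sample size, under Assumption~\ref{asm}. Averaging and smoothing is thus an essentially optimal universal countermeasure.

Our workloads are cryptographic, and the logarithmic factors are large. The lower bound concerns efficient mechanisms that receive the workload as input, since an unbounded mechanism could open every commitment. It remains open whether a separation with explicit numerical outputs holds against unbounded mechanisms, whether obfuscation can be avoided, and where between $1/6$ and $1/4$ the exponent for Boolean counting queries lies.

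\appendix

\section{Further Details on the Gaussian Tree}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

In both experiments, the pairs $(p_v,g_v)$ are obtained from the $x_v$ by the same randomized map. It therefore suffices to treat the discrete labels $\Lambda'=((x_v)_{v\in I},(\br_v)_{v\in I\cup\partial I})$. Consider the following hybrids, in which all circuits are padded to a common polynomial size and all obfuscations to a common length.

\begin{enumerate}[label=$\mathsf H_{\arabic*}$:,start=0]
\item This is experiment $J$.
\item For $i\notin J$, commit to zeros instead of $P_i$. The openings of these commitments are not in $D_J$, so this step is justified by hiding.
\item Puncture the PRF key at the inputs that generate $\Lambda'$. For $i\in J$, obfuscate the circuit that uses the punctured key and has $\Lambda'$ hardwired. Its functionality is unchanged, so this step is justified by iO.
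\item Generate $\Lambda'$ from uniform coins instead of PRF values. The set $I$ is fixed in advance, so this step is justified by the security of the punctured PRF.
\item For $i\in J$, hardwire only $E_I$ and the punctured key. The circuit uses the exposed values $x_{v,i}$ until the walk leaves $I$. This happens at a reachable node $w\in\partial I$, so $\bF(w)$ is exposed. As $I$ is prefix-closed, the punctured key gives every label needed from then on. The functionality is again unchanged, so this step is justified by iO.
\end{enumerate}
In the iO steps, the two circuits are fixed by averaging and given to the reduction as advice. In particular, the reduction does not need to compute reachability.

There are $O(bd)$ labels of $O(d\log d)$ bits each, so $(\Lambda',\bY)$ has at most $d^3$ bits. For any fixed value, testing whether $(\Lambda',\bY)$ equals it takes a polynomial-size circuit. The probability of that value thus differs between $\mathsf H_0$ and $\mathsf H_4$ by at most $\mathrm{poly}(d)2^{-d^4}$. This bound is uniform over $I$, $J$ and the value, because security is non-uniform. Summing over all values bounds the $\TV$ distance by $\mathrm{poly}(d)2^{d^3-d^4}$.

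In $\mathsf H_4$, the punctured key is independent of $\Lambda'$, so $\bY$ is generated from $E_I$ and independent coins. This defines $\mathsf{Sim}$, which we extend arbitrarily to inputs outside the samplers' range. Replacing the sampled labels by exactly ideal ones costs $O(bd)2^{-3d}$. The total distance is at most $2^{-2d}$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Property (R1) is a guarantee of the commitment scheme. By Lemma~\ref{lem:local}, whose proof does not use regularity, the labels of any one node are within $2^{-2d}$ of ideal. Gaussian tails, Lemma~\ref{lem:dg} and a union bound then show that $|g_{v,i}|\le L$ for all $v,i$ and $\norm{\br_v}_\infty\le L\sigma$ for all $v\ne\varnothing$, except with probability $O(db^L)(e^{-L^2/2}+2^{-2d})$. This gives (R2). It also gives (R3), since a walk visits $L$ non-root nodes.

For (R4), fix $i\ne i'$ and seeds $s,s'$, and first take ideal labels. If both walks are at $v$ before step $\ell$, they move to the same child only if
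\[
x_{v,i'}=x_{v,i}+z_\ell(s)-z_\ell(s')\pmod b .
\]
Given the earlier labels, $p_v$ and $g_{v,i}$, this requires $g_{v,i'}$ to lie in a given unit interval modulo $b$, which has probability at most $1/2$. So the walks coincide with probability at most $2^{-L}$. This event can be tested efficiently with oracle access to the PRF, so its probability under real labels is at most $2^{-L}+2^{-d}$. A union bound gives $d^22^{2\kappa}(2^{-3\kappa}+2^{-d})$, which is negligible.

For (R5), let $\psi(t)=|t|$ if $|t|>3/4$, and $\psi(t)=-|t|$ otherwise. Every $\bY$ in question satisfies $\ip{\bY}{\bt}\ge\sum_j\psi(\theta_j)$. Under ideal labels, the $\theta_j$ are independent, uniformly subgaussian by Lemma~\ref{lem:dg}, and converge in law to $\N(0,1)$. Hence
\[
\E\psi(\theta_j)\to\sqrt{2/\pi}\,(2e^{-9/32}-1)>0.4 ,
\]
and the sum is below $d/4$ with probability $e^{-\Omega(d)}$. Passing to real labels adds at most $2^{-2d}$. \qed

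\section{Further Details on the Mitigation}\label{app:dense}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $\mathcal C$ be the compact convex set of distributions $Q$ with $e^{-\epsilon}P'\le Q\le e^\epsilon P'$. Let $Q\in\mathcal C$ minimize $\norm{P-Q}_k$, and define
\[
h(\by)=\E_{\by'\sim P}\,k(\by,\by')-\E_{\by'\sim Q}\,k(\by,\by').
\]
First-order optimality gives $\E_{Q'}h\le\E_Qh$ for all $Q'\in\mathcal C$. Therefore
\begin{equation}\label{eq:opt}
\norm{P-Q}_k^2=\E_Ph-\E_Qh\le\E_Ph-\E_{Q'}h\qquad\text{for all }Q'\in\mathcal C.
\end{equation}

Fix a constant $a>0$ and let $\beta=d^{-a}$. Replace each expectation in $h$ by an average over $O(\beta^{-2})$ samples. Since $k\le e$, the expected error at each point is at most $\beta/4$. Fixing suitable samples and evaluating to finite precision gives a polynomial-size circuit $\hat h$, with values in $[-3,3]$, such that
\[
\E_P|\hat h-h|+\E_{P'}|\hat h-h|\le\beta .
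\]
Let $\pi(t)=P'(\hat h>t)$. Apply the CDP inequality to the test $\hat h>t$ in one direction, and to its complement in the other. For a negligible $\nu$ that does not depend on $t$,
\begin{equation}\label{eq:tails}
P(\hat h>t)\le\min\big\{e^\epsilon\pi(t),\ 1-e^{-\epsilon}(1-\pi(t))\big\}+\nu .
\end{equation}

Order the mass of $P'$ by the value of $\hat h$. Let $Q'$ multiply the top $1/(1+e^\epsilon)$ of this mass by $e^\epsilon$ and the rest by $e^{-\epsilon}$, splitting an atom if necessary. Then $Q'\in\mathcal C$, and $Q'(\hat h>t)$ equals the minimum in \eqref{eq:tails} for every $t$. Integrating over $t\in[-3,3]$ gives $\E_P\hat h\le\E_{Q'}\hat h+6\nu$. Since $Q'\le e^\epsilon P'$, Inequality \eqref{eq:opt} yields
\[
\norm{P-Q}_k^2\le e\beta+6\nu .
\]
The distribution $Q$ does not depend on $a$, and $a$ was arbitrary, so $\norm{P-Q}_k$ is negligible. The bound depends only on the CDP guarantee and the bit lengths, so it is uniform over all pairs of neighbouring databases.
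\end{proof}

\end{document}
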